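# The Burn-In Cost of Posterior Sampling for Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior sampling attains the minimax regret rate in tabular MDPs once the number of episodes is large. We ask whether, like the best optimistic algorithms, it does so from the start, and we show that it does not. For every $\eta>0$, there is a correctly specified prior over MDPs with $S$ states and $A$ actions under which its Bayesian regret grows linearly for $S^{3/2-\eta}A$ episodes, although $\tilde O(SA)$ episodes suffice to learn. We also prove that under every prior, posterior sampling learns within $S^{\varphi+\eta}A$ episodes, up to logarithms and factors polynomial in the horizon and the inverse accuracy. Here $\varphi\approx1.618$ is the golden ratio. The worst-case exponent of $S$ is therefore neither the minimax value 1 nor the value 2 given by earlier analyses.

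## 1 Introduction

We study an agent that acts for $K$ episodes in an unknown Markov decision process (MDP) with $S$ states, $A$ actions, and horizon $H$. Up to logarithms, the minimax regret is $\min\{\sqrt{SAH^3K},HK\}$ [2, 12]. Many guarantees reach this rate only after an initial period, known as the burn-in. When the state space is large, the burn-in determines how long the agent takes to learn anything at all.

Optimism and posterior sampling are the two standard ways to explore. The analysis of optimistic value iteration in [1] has a lower-order term proportional to $S^2A$, and a later optimistic algorithm needs no burn-in [12]. Posterior sampling for reinforcement learning (PSRL) [11] draws one MDP from the posterior in each episode and follows its optimal policy. Under any prior, its Bayesian regret is $\tilde O(\mathrm{poly}(H)\,S\sqrt{AK})$ [7]. In bandits, posterior sampling is minimax optimal up to logarithms for every prior and every $K$ [9]. It has been open whether the same holds in MDPs, even with the loss of a polynomial in $H$:

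$$\mathbb E[\mathrm{Regret}(K)]=\tilde O\big(\mathrm{poly}(H)\sqrt{SAK}\big)\quad\text{for every prior and every }K. \tag{1}$$

We show that (1) is false. With a horizon logarithmic in $S$, or constant when $A\ge S$, PSRL can incur linear regret for $S^{3/2-\eta}A$ episodes (Theorem 5). Its regret then exceeds the minimax rate by a factor of nearly $S^{1/4}$. The cause is overfitting. A posterior sample can assign high value to the states that an action has produced so far, and low value to most of the states that it will produce next. The agent takes the action, lands in a state that its sample considers unpromising, and gives up. It never reaches the rewards that would refute the sample.

We then show that overfitting cannot last for $S^2A$ episodes, which to our knowledge is the best previous guarantee for arbitrary priors. Theorem 12 lowers the exponent to $\varphi+\eta$, where $\varphi=(1+\sqrt5)/2$. We do not close the gap between $3/2$ and $\varphi$.

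The closest earlier work is that of Osband and Van Roy [8], who give a bound of the form (1) for independent Dirichlet priors and conjecture that PSRL attains the minimax rate. Goo and Hong [4] establish minimax optimality of PSRL under arbitrary correlated priors. Our lower bound shows that a guarantee of this generality can only describe the leading term for large $K$. Posterior sampling is also known to exploit some structured priors poorly [10], but the benchmark there is an algorithm that uses the structure. In our example, PSRL loses to an algorithm that ignores the prior.

Our proofs borrow from several sources. Elder [3] showed that adaptively chosen queries can make answers based on an exact posterior inaccurate, and our transitions resemble his random labeling models. Our upper bound uses doubling batches with a union bound over their schedule, a technique of Zhang et al. [12]. We combine it with the distinction between known and unknown states [5] and a union bound in the style of sample compression [6].

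## 2 Problem formulation

A *triple* $x=(h,s,a)$ consists of a stage $h\in[H]$, a state $s\in[S]$, and an action $a\in[A]$. An MDP $M$ assigns to each triple a joint distribution of a reward in $[0,1]$ and a next state. Let $R(x)$ be the mean reward and $P_x$ the distribution of the next state. For a function $f$ of stages and states, write $P_xf=\sum_{s'}P_x(s')f(h+1,s')$. All such functions vanish at stage $H+1$. The optimal values satisfy

$$Q^*(x)=R(x)+P_xV^*,\qquad V^*(h,s)=\max_aQ^*(h,s,a).$$

The value of a policy $\pi$ in $M$ is denoted by $V^\pi$.

The MDP is drawn from a prior that the agent knows. In episode $k$, the agent selects a policy $\pi_k$ based on the history $\mathcal H_k$ of earlier trajectories. It starts from a fixed state $s_1$ and visits triples $x_{k,1},\dots,x_{k,H}$. Its Bayesian regret is

$$\mathbb E[\mathrm{Regret}(K)]=\sum_{k=1}^K\mathbb E\big[V^*(1,s_1)-V^{\pi_k}(1,s_1)\big].$$

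## 3 Preliminaries

### 3.1 Algorithm

We assume exact sampling and exact planning. Our results hold for any rule for breaking ties.

> **Algorithm 1 (PSRL).** For $k=1,\dots,K$:
> 1. **Sample** $M_k$ from the posterior distribution of $M$ given $\mathcal H_k$.
> 2. **Plan:** compute the optimal values $Q_k,V_k$ of $M_k$.
> 3. **Act** according to $\pi_k(h,s)\in\arg\max_aQ_k(h,s,a)$.

The pairs $(M_k,\mathcal H_k)$ and $(M,\mathcal H_k)$ have the same distribution. Together with a telescoping sum, this gives a standard decomposition [7].

**Lemma 1.** *The expected regret of PSRL in episode $k$ equals*

$$\mathbb E\sum_{h=1}^H\big(Q_k(x_{k,h})-R(x_{k,h})-P_{x_{k,h}}V_k\big).$$

### 3.2 A tail bound

Let $Y$ be a sum of independent indicators with $\mathbb EY\le\mu$, or a sum of $n$ indicators that each have conditional probability at most $\mu/n$ given the preceding ones. A union bound over subsets gives, for every integer $m\ge1$,

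$$\mathbb P(Y\ge m)\le\mu^m/m!\le(e\mu/m)^m. \tag{2}$$

Proofs of all remaining statements are in the appendix.

## 4 Lower bound

### 4.1 The prior

Fix $\eta\in(0,1/2)$ and an integer $G$ with $d:=2^G\ge2/\eta$. Let

$$p=\lceil(2d+3)/\eta\rceil,\qquad \ell=p+3d,\qquad D=G+\ell.$$

Let $q$ be a large integer, and suppose that $2\le A\le q^p$. Asymptotic notation in this section refers to $q\to\infty$, with constants that depend only on $\eta$. Define the following parameters, where $r=2^{G-g}$.

| Level | $N_g$ | $B_g$ | $j_g$ | $C_g$ |
|---|---|---|---|---|
| $1\le g\le G$ | $Aq^{4r+g}$ | $q^{2r-2}$ | $r+2$ | $q$ |
| $G<g\le D$ | $Aq^{G+3}$ | $1$ | $1$ | $4\ell+2$ |

Also let $\gamma_{D+1}=1$ and $\gamma_g=\gamma_{g+1}/(4j_g)$.

The MDP is built on a tree with its root at level 1 and its leaves at level $D+1$. The children of a node at level $g$ are indexed by $(b,i,c)\in[B_g]\times[j_g]\times[C_g]$. Each node $v$ has an *entry state* $(v,y)$ for every *label* $y\in[q]$. The initial state is $(\text{root},1)$. At a node $v$ of level $g\le D$, the agent goes through three steps.

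1. **Choose.** From $(v,y)$, a known deterministic routing tree lets the agent choose one of $N_g$ state-action pairs. We call these the *arms* $(v,y,\alpha)$, $\alpha\in[N_g]$. Each arm has an unknown *table*, which assigns a label to every child of $v$.
2. **Pull.** The arm draws $b\in[B_g]$ and $c_1,\dots,c_{j_g}\in[C_g]$ independently and uniformly. The next state is the *check state* $(v,b,(c_i,y_i)_{i\le j_g})$, where $y_i$ is the label of child $(b,i,c_i)$ in the arm's table.
3. **Continue or quit.** One action *continues*: it draws $i\in[j_g]$ uniformly and moves to the entry state of child $(b,i,c_i)$ with label $y_i$. Every other action *quits*: it pays $1-2\gamma_g$ and moves to an absorbing state.

Under the prior, all table entries are independent and uniform on $[q]$. Each internal node also has an independent uniform index $\alpha^*(v)\in[N_g]$. These determine *planted labels* as follows. Set $y^*(\text{root})=1$. The *planted arm* of $v$ is $(v,y^*(v),\alpha^*(v))$, and its table gives the planted labels of the children of $v$.

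At a leaf $v$, the state $(v,y)$ pays $\mathbf 1\{y=y^*(v)\}$ and moves to the absorbing state. All other rewards are zero. Thus the MDP is time-homogeneous, and its transition rows are mutually independent under the prior. Only the leaf rewards depend on the transitions.

**Lemma 2.** *The MDP has $O(q^{2d+2})$ states, and every trajectory is absorbed within $O(\lceil\log_Aq\rceil)$ steps.*

We take the horizon to be at least this long.

### 4.2 Behavior of posterior sampling

The *planted policy* chooses planted arms, and it continues exactly when all the labels in the check state are planted. In its own MDP it earns 1, which is the largest possible total reward.

Call an MDP *regular* if, at every internal node, the table of each unplanted arm differs from that of the planted arm on at least half of the children of the form $(b,1,c)$.

**Lemma 3.** *An MDP drawn from the prior is regular with probability $1-o\big(1/(Aq^{3d-1})\big)$. In a regular MDP, the planted arm is the unique optimal choice from $(v,y^*(v))$, and the planted policy makes the unique optimal decision at every check state.*

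Hence PSRL continues only when the true table agrees with the sampled one on all displayed entries. Suppose that each arm at the root has been pulled about $S^{1/2}$ times. Most entries are still unseen, and agreement has probability about $S^{-1/4}$. The arms at the following levels are then pulled about $S^{1/4},S^{1/8},\dots$ times each. The last $\ell$ levels stop the episodes that get further.

**Lemma 4.** *With probability $1-o(1)$, PSRL reaches no leaf in its first $Aq^{3d-1}$ episodes.*

**Theorem 5.** *For every $\eta\in(0,1/2)$ there are $\gamma,C>0$ with the following property. If $S\ge C$, $2\le A\le S^{1/\eta}$, and $H\ge C\lceil\log_AS\rceil$, then there is a prior over time-homogeneous MDPs under which PSRL satisfies*

$$\mathbb E[\mathrm{Regret}(K)]\ge\gamma K\qquad\text{for all }K\le S^{3/2-\eta}A.$$

Take $H=O(\log S)$ and $K=\lfloor S^{3/2-\eta}A\rfloor$. The right-hand side of (1) is then $\tilde O(KS^{-1/4+\eta/2})$, so (1) fails.

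## 5 Upper bounds

In this section we divide rewards by $H$, so that all values lie in $[0,1]$. Proposition 7 and Theorem 12 are stated on the original scale. Fix $\eta>0$ and $\epsilon\in(0,1]$. Let $\iota=C_0\log(2SAHK/\epsilon)$, where $C_0$ is a large constant that depends only on $\eta$.

For each triple and each $n=1,2,4,\dots\le K$, the observations numbered $n,\dots,2n-1$ form a *batch* of size $n$. There are $Z\le SAH\iota$ batches in all. At the start of an episode, the *current batch* of $x$ is its last complete batch. Let $n_x$ be its size, with $n_x=0$ if there is none. Let $\hat R_x$ and $\hat P_x$ be its empirical reward and transition distribution. A batch of size $n$ stays current for at most $2n$ visits, and a triple with $N\ge1$ past visits has $n_x\ge(N+1)/4$.

**Lemma 6.** *For each $k$, with probability at least $1-1/K$, all triples with $n_x\ge1$ satisfy*

$$|Q_k(x)-R(x)-\hat P_xV_k|\le\sqrt{\iota/n_x}.$$

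In view of Lemma 1, it remains to control $(\hat P_x-P_x)V_k$, the amount by which the sampled value function overfits the data.

### 5.1 Independent stages

A long burn-in requires correlation between stages. The following bound uses the independence argument of [8], without the Dirichlet assumption.

**Proposition 7.** *If the $H$ stages of $M$ are independent under the prior, then PSRL satisfies $\mathbb E[\mathrm{Regret}(K)]=\tilde O(H^2\sqrt{SAK})$ for every $K$.*

### 5.2 Arbitrary priors

Let $J$ be an integer that depends only on $\eta$, to be chosen below. We work at the scales

$$\kappa_i=\lceil2H^2/\epsilon\rceil^{-1}(8H)^{-i},\qquad i=0,\dots,J.$$

We first define value functions that have short descriptions. At scale $\kappa$, a *list* $\mathcal L$ is a set of triples, each carrying a number in $\{0,\kappa,2\kappa,\dots,1\}$. Given a set $U$ of *blocked* triples, define $W=W^{U,\mathcal L}$ backward in $h$ by $W(h,s)=\max_aw(h,s,a)$, where

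$$w(x)=\begin{cases}\text{the listed number}&x\in\mathcal L,\\ 0&x\in U\setminus\mathcal L,\\ \min\{1,R(x)+P_xW\}&\text{otherwise.}\end{cases}$$

With a suitable choice of blocked triples, a short list can overfit only a few observations.

**Lemma 8.** *For each scale $\kappa$ there are sets $U_k$, determined by $(M,\mathcal H_k)$ and containing every $x$ with $n_x<H\iota/\kappa^2$, such that:*

*(a) For every episode $k$ and list $\mathcal L$, the function $W=W^{U_k,\mathcal L}$ satisfies*

$$\sum_{x\notin U_k}n_x\mathbf 1\{|(\hat P_x-P_x)W|>\kappa\}\le|\mathcal L|\,\iota/\kappa^2.$$

*(b) The expected number of pairs $(k,h)$ with $x_{k,h}\in U_k$ is at most $9SAH^2\iota^2/\kappa^2$.*

The next lemma says that a set of states containing many past observations cannot be too unlikely, however it was selected.

**Lemma 9.** *With probability at least $1-1/K$, the following holds in every episode. For every set $X$ of visited triples at one stage, every $f$ with values in $[0,1]$, and every $\lambda\ge1$,*

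$$\sum_{x\in X}n_x\hat P_xf\le|X|\iota+\frac S\lambda+22\lambda\sum_{x\in X}n_xP_xf.$$

We now measure how much an episode explores. In episode $k$, let $\zeta(x)=1$ if $x$ is blocked at any scale, and let $\zeta(x)=1/n_x$ otherwise. Let $u$ be the expected future sum of $\zeta$ under $\pi_k$ in the true MDP:

$$u(x)=\zeta(x)+P_xu,\qquad u(h,s)=u(h,s,\pi_k(h,s)).$$

For $\theta\in(0,1]$, define

$$\mathcal O_i(\theta)=\big\{x=(h,s,\pi_k(h,s)):\ u(x)<\theta,\ (\hat P_x-P_x)V_k>\kappa_i\big\}.$$

These are the triples at which the sample overfits and after which the agent explores little. Each is unblocked at every scale and has $n_x>1/\theta$. Listing them describes $V_k$ wherever $u$ is small.

**Lemma 10.** *On the event of Lemma 6, for each $i$ and $\theta$ there is a list at scale $\kappa_i$ with $|\mathcal L|\le3|\mathcal O_i(\theta)|$ such that $W=W^{U_k,\mathcal L}$ satisfies*

$$-2H\kappa_i\le V_k-W\le2H\kappa_i+\min\{1,u/\theta\}.$$

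Lemma 8 controls the overfitting of $W$, and Lemma 9 controls that of the remainder. This yields a recursion across scales. Let

$$\beta_J=0,\qquad\beta_i=1+\frac{\beta_{i+1}}{1+\beta_{i+1}}.$$

We write $\Lambda$ for a deterministic factor, possibly different at each occurrence, that lies between 1 and $(H\iota/\epsilon)^C$ for some $C$ depending only on $\eta$.

**Lemma 11.** *On the events of Lemmas 6 and 9, $|\mathcal O_i(\theta)|\le\Lambda S\theta^{\beta_i}$ for all $i$ and all $\theta\in(0,1]$.*

The exponents $0,1,\frac32,\frac85,\frac{21}{13},\dots$ increase to $\varphi$, the positive fixed point of the recursion. Since $1+1/\varphi=\varphi$, we can choose $J$ so that $1+1/\beta_0\le\varphi+\eta$. Lemma 11 then shows that overfitting forces exploration at a rate of about $S^{-1/\beta_0}$. The total amount of exploration is about $SA$, which gives the following bound.

**Theorem 12.** *For every $\eta>0$ there is a constant $C$ such that, for every prior, all $S,A,H,K$, and all $\epsilon\in(0,1]$, PSRL satisfies*

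$$\mathbb E[\mathrm{Regret}(K)]\le\epsilon K+\left(\frac{H\log(8SAHK/\epsilon)}{\epsilon}\right)^{C}S^{\varphi+\eta}A.$$

## 6 Conclusion

Exact posterior sampling with a correct prior can need polynomially more episodes than an optimistic algorithm in a tabular MDP. The worst-case exponent of $S$ in its sample complexity lies between $3/2$ and $\varphi$, and its exact value remains open. Our upper bound uses posterior sampling only through Lemmas 1 and 6, so a sharper bound may come from using more of the posterior. We have not optimized the constants in Theorem 5 or the powers of $H$ and $1/\epsilon$ in Theorem 12. It would also be useful to know which correlated priors used in practice are prone to this kind of overfitting.

## Appendix A: Proofs for Section 4

**Proof of Lemma 2.** Let $t_g$ be the number of nodes at level $g$, so $t_{g+1}=t_gB_gj_gC_g$. For $g\le G$ we have $N_{g+1}=N_g/(B_gq)$, and therefore $t_{g+1}N_{g+1}=j_gt_gN_g$. Each later level multiplies $t_gN_g$ by $4\ell+2$. Hence

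$$t_gN_g=O(N_1)=O(Aq^{2d+1})\qquad\text{for all }g\le D.$$

A routing tree needs $N_g/A$ bottom states, each offering $A$ arms. By splitting evenly, it can be built with at most $2N_g/A$ states and depth at most $\lceil\log_A(N_g/A)\rceil$. Surplus actions duplicate existing ones. The routing trees at level $g$, including the entry states, therefore have at most $2t_gqN_g/A=O(q^{2d+2})$ states.

There are $t_gB_g(C_gq)^{j_g}$ check states at level $g$. For $g\le G$, this is

$$O\big(q^{2d+1-4r-g}\cdot q^{2r-2}\cdot q^{2r+4}\big)=O(q^{2d+3-g}).$$

For $g>G$ we have $t_g=O(q^{2d-2-G})$, so the remaining check states and the leaf states number $O(q^{2d})$. Finally, there are $O(1)$ levels, and each takes $O(\lceil\log_Aq\rceil)$ steps. ∎

**Proof of Lemma 3.** The identity of the planted arm at $v$ is independent of the tables at $v$. Let $n=B_gC_g$, which is at least $4\ell+2$ for large $q$. Two independent tables agree on more than half of $n$ given entries with probability at most

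$$2^nq^{-n/2}=O(q^{-2\ell-1}).$$

There are $O(Aq^{2d+2})$ arms, and $Aq^{2d+2}\cdot Aq^{3d-1}\le q^{2\ell}$. A union bound proves the first claim.

Now fix a regular MDP. We show by backward induction that at level $g$, the state $(v,y)$ has value 1 if $y=y^*(v)$ and value at most $1-\gamma_g$ otherwise. This holds at the leaves.

Consider a check state at level $g$. If all its labels are planted, continuing is worth 1. Otherwise it is worth at most $1-\gamma_{g+1}/j_g=1-4\gamma_g$. Quitting is worth $1-2\gamma_g$, so the planted decision is strictly optimal in both cases.

The planted arm therefore has value 1. Any other arm displays an unplanted label $y_1$ with probability at least $1/2$, so its value is at most $1-\gamma_g$. The planted arm is available only from $(v,y^*(v))$, which completes the induction. ∎

**Proof of Lemma 4.** *An auxiliary agent.* Call an entry of a table *revealed* once a pull of that arm has displayed it. In each episode, the auxiliary agent keeps the revealed entries and draws all other entries and all indices $\alpha^*(v)$ independently and uniformly. It follows the planted policy of the resulting MDP, and it ignores leaf rewards.

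Apart from leaf rewards, the likelihood of a history depends on $M$ only through the indicator that the revealed entries are correct. This has two consequences. First, each sample of the auxiliary agent has the prior as its marginal distribution. By Lemma 3, its first $Aq^{3d-1}$ samples are all regular with probability $1-o(1)$. Second, PSRL can be coupled to act like the auxiliary agent until a leaf is reached or an irregular sample is drawn. It therefore suffices to prove the lemma for the auxiliary agent.

*One visit.* Condition on all observations other than leaf rewards up to an arrival at $(v,y)$ on level $g$. The current episode has so far involved only the tables and indices of proper ancestors of $v$. Hence the arm index $\alpha$ and the draws $b,c_1,\dots,c_{j_g}$ are independent and uniform. Given these, a displayed entry agrees with the sample surely if it was revealed earlier, and otherwise independently with probability $1/q$. The agent continues exactly when all displayed entries agree.

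*The first $G$ levels.* Let $T_g=N_gB_g$ for $g\le G$, and let $T_{G+1}=N_{G+1}/q$. Then

$$T_1=Aq^{3d-1},\qquad T_{g+1}=\frac{qT_g}{B_gq^{j_g}}\ge q.$$

Let $\lambda=\lceil\log q\rceil$, and fix a node $v$ at level $g\le G$. Call a visit to $v$ *light* if each pair $(\alpha,b)$ has been drawn at most $\lambda$ times in earlier visits to $v$. There are $T_g$ such pairs. By (2), the first $T_g$ visits are all light except with probability at most $T_g/\lambda!=q^{-\omega(1)}$.

In a light visit, given $(\alpha,b)$, at most $\lambda$ of the $q$ possible entries are revealed for each coordinate. The coordinates thus agree independently, each with probability at most $(\lambda+1)/q$. To enter a given child $(b,i,c)$, the visit must draw $b$, draw $c_i=c$, and agree on the other $j_g-1$ coordinates. This has probability at most

$$\frac1{B_gq}\left(\frac{\lambda+1}q\right)^{j_g-1}\le\frac{(\lambda+1)^{j_g}}{B_gq^{j_g}}.$$

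By (2), the probability that more than $T_{g+1}$ of the first $T_g$ visits are light and enter this child is at most

$$\big(e(\lambda+1)^{j_g}/q\big)^{T_{g+1}}\le2^{-q}$$

for large $q$. The tree has $q^{O(1)}$ nodes. A union bound and induction on $g$ show that, with probability $1-o(1)$, each node at level $g\le G+1$ is visited at most $T_g$ times in the first $T_1$ episodes. Each deeper node is then visited at most $T_{G+1}$ times.

*The last $\ell$ levels.* Consider a visit to a node at level $G<g\le D$ that has had at most $T_{G+1}=N_g/q$ earlier visits. The chosen arm has been pulled before with probability at most $1/q$, so the agent continues with probability at most $2/q$. The probability that one of the first $T_1$ episodes passes $\ell$ such nodes is at most $T_1(2/q)^\ell\le2^\ell/q=o(1)$. ∎

**Proof of Theorem 5.** Let $C_1q^{2d+2}$ bound the number of states in Lemma 2. Take $q=\lfloor(S/C_1)^{1/(2d+2)}\rfloor$, and pad the MDP with unreachable states. For large $S$ we have $S\le q^{2d+3}$, so $A\le q^p$. The horizon condition holds if $C$ is large. Since

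$$\frac{3d-1}{2d+2}=\frac32-\frac2{d+1}>\frac32-\eta,$$

we also have $Aq^{3d-1}\ge S^{3/2-\eta}A$ for large $S$.

The optimal value is 1, and no episode earns more. By Lemma 4, with probability at least $1/2$, each of the first $K$ episodes ends by quitting and earns at most $1-2\gamma_1$. The theorem follows with $\gamma=\gamma_1$. ∎

## Appendix B: Proofs for Section 5

Given $M$, we draw in advance an independent sequence of observations for each triple, and visits read from these sequences. Distinct batches are then independent given $M$.

**Proof of Lemma 6.** Apply Hoeffding's inequality given $M$, with a union bound over batches. Except with probability $1/(2SAHK)$, all triples with $n_x\ge1$ satisfy

$$|\hat R_x-R(x)|\le\tfrac13\sqrt{\iota/n_x},\qquad|(\hat P_x-P_x)V^*|\le\tfrac13\sqrt{\iota/n_x}. \tag{3}$$

This event is determined by $(M,\mathcal H_k)$, so it holds with the same probability for $M_k$. Combine the Bellman equation of $M_k$, both inequalities for $M_k$, and the first inequality for $M$. ∎

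**Proof of Proposition 7.** Take $\epsilon=\eta=1$. Let $\bar R,\bar P$ be the posterior means given $\mathcal H_k$. The stages remain independent under the posterior, so $(M_k,x_{k,h})$ is independent of stage $h$ of $M$ given $\mathcal H_k$. We may therefore replace $R,P$ by $\bar R,\bar P$ in Lemma 1.

For a visited triple $x$ at stage $h$, let $b_x=\sqrt{\iota/n_x}$ and

$$Y_x=Q^*(x)-\hat R_x-\hat P_xV^*,\qquad \Delta_x=Q^*(x)-\bar R(x)-\bar P_xV^*.$$

Let $M_{>h}$ denote the stages after $h$. They determine $V^*(h+1,\cdot)$, so $\Delta_x=Y_x-\mathbb E[Y_x\mid\mathcal H_k,M_{>h}]$. Since $|Y_x|\le1$, Jensen's inequality and (3) give

$$\mathbb E(|\Delta_x|-2b_x)^+\le2\,\mathbb E(|Y_x|-b_x)^+\le1/(SAHK),$$

where both positive parts are taken to be zero if $x$ is unvisited. The same bound holds with $M_k$ in place of $M$. Setting $b_x=\infty$ for unvisited triples, the rescaled regret is at most

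$$H+\mathbb E\sum_{k,h}\min\{1,2b_{x_{k,h}}\}\le H+8H\sqrt{SAK\iota}.$$

The last step holds because the $N$th visit to a triple contributes at most $4\sqrt{\iota/N}$. Multiplying by $H$ proves the claim. ∎

**Proof of Lemma 8.** We mark some batches. A triple is blocked if $n_x<H\iota/\kappa^2$ or its current batch is marked. Before each episode, repeat the following step for as long as some list violates (a) for the present blocked set: take the first such list in a fixed order, and mark the current batches of all triples counted in the sum. Each step marks a new batch, so the process stops. Let $U_k$ be the resulting blocked set. Then (a) holds.

For (b), condition on $M$. The *schedule* of a run lists, in order, the completions and markings of batches, with a separator after each marking step. It is a word of length at most $3Z$ over $2Z+1$ symbols. Hence there are at most $(2Z+2)^{3Z}\le e^{Z\iota/2}$ schedules.

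A *record* is a schedule together with the lists $\mathcal L_1,\mathcal L_2,\dots$ used at its marking steps. A record determines the blocked set, and hence the function $W$, at every step. Fix a record, and let $N$ be the total size of its marked batches. If the record occurs, then $\kappa^2N\ge\iota\sum_t|\mathcal L_t|$, and each marked batch deviates by more than $\kappa$ on a function fixed by the record. By independence and Hoeffding's inequality, the record has probability at most $2^Ze^{-2\kappa^2N}$. When $\kappa^2N>2Z\iota$, this is at most

$$2^Ze^{-2Z\iota}\prod_te^{-\iota|\mathcal L_t|}.$$

There are at most $(SAH(1+1/\kappa))^m$ lists of size $m$, so $\sum_{\mathcal L}e^{-\iota|\mathcal L|}\le2$. A record has at most $Z$ steps. Summing over records gives

$$\mathbb P(\kappa^2N>2Z\iota)\le e^{Z\iota/2}\,4^Ze^{-2Z\iota}\le1/K.$$

Triples receive at most $2N$ visits in all while their current batches are marked. Each triple receives at most $4H\iota/\kappa^2$ visits while $n_x<H\iota/\kappa^2$. The expected number of visits to blocked triples is thus at most

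$$4Z\iota/\kappa^2+H+4SAH^2\iota/\kappa^2\le9SAH^2\iota^2/\kappa^2.\qquad∎$$

**Proof of Lemma 9.** Condition on $M$. Consider a nonempty set $X$ of batches at one stage and a set $T$ of states. Let $m$ be the number of observations in these batches that land in $T$, and let $\mu$ be its mean. We claim that with probability at least $1-1/K$, for all $X$ and $T$,

$$m\le|X|\iota+5\sqrt{S\mu}+15\mu. \tag{4}$$

Removing unobserved states from $T$ preserves a violation, so we may assume that $|T|\le m$. Fix $X$ and an integer $m>|X|\iota$.

If $m\le S$, there are at most $(eS/m)^m$ such sets, and a violation requires $\mu\le m^2/(25S)$. By (2), a violation with count $m$ has probability at most $(e^2/25)^m\le e^{-m}$.

If $m>S$, there are at most $2^m$ sets, and a violation requires $\mu\le m/15$. Its probability is at most $(2e/15)^m\le e^{-m}$.

Summing over $m$ and $X$ gives at most $\sum_{t\ge1}2Z^te^{-t\iota}\le1/K$, which proves the claim.

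Since $5\sqrt{S\mu}\le S/\lambda+7\lambda\mu$, inequality (4) gives the lemma for indicator functions. The general case follows from $f=\int_0^1\mathbf 1\{f>t\}\,dt$. ∎

**Proof of Lemma 10.** Write $\kappa=\kappa_i$. Every triple that we list carries $Q_k(x)$ rounded down to a multiple of $\kappa$. Start with $\mathcal L=\mathcal O_i(\theta)$. For $h=H,\dots,1$, add all unblocked triples at stage $h$ with $|(\hat P_x-P_x)W|>\kappa$, where $W$ is computed from the present list.

Unblocked triples have $n_x\ge H\iota/\kappa^2$. By Lemma 8(a), each step therefore adds at most $|\mathcal L|/H$ triples, and the final list has size at most $(1+1/H)^H|\mathcal O_i(\theta)|\le3|\mathcal O_i(\theta)|$. Additions at stages up to $h$ do not change $W(h+1,\cdot)$. Hence every unlisted, unblocked triple satisfies, for the final $W$,

$$|(\hat P_x-P_x)W|\le\kappa,\qquad|Q_k(x)-R(x)-\hat P_xV_k|\le\kappa, \tag{5}$$

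where the second inequality comes from Lemma 6.

Let $e_h=2(H+1-h)\kappa$. We prove by backward induction that $-e_h\le V_k-W\le e_h+u/\theta$ at stage $h$.

For the lower bound, it suffices to show that $w(x)\le Q_k(x)+e_h$ for every $x$ at stage $h$. This is immediate if $x$ is listed or blocked. Otherwise, by (5),

$$w(x)\le R(x)+\hat P_xW+\kappa\le R(x)+\hat P_xV_k+\kappa+e_{h+1}\le Q_k(x)+e_h.$$

For the upper bound, let $x=(h,s,\pi_k(h,s))$. It suffices to show that $Q_k(x)\le w(x)+e_h+u(x)/\theta$. This is immediate if $x$ is listed, if $u(x)\ge\theta$, or if $w(x)=1$. In the remaining case, $x$ is unblocked and lies outside $\mathcal O_i(\theta)$, so $(\hat P_x-P_x)V_k\le\kappa$. Then

$$Q_k(x)\le R(x)+P_xV_k+2\kappa\le R(x)+P_xW+e_h+P_xu/\theta\le w(x)+e_h+u(x)/\theta.$$

The lemma follows, since also $V_k-W\le1$. ∎

**Proof of Lemma 11.** We use downward induction on $i$. The trivial bound $|\mathcal O_i(\theta)|\le SH$ settles the case $i=J$. For $i<J$, write $\kappa=\kappa_{i+1}$ and $\beta=\beta_{i+1}$, and set

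$$\theta'=\frac{22}\kappa\,\theta^{1/(1+\beta)},\qquad\lambda=\theta^{-\beta/(1+\beta)}\ge1.$$

If $\theta'>1$, then $\theta>(\kappa/22)^3$, and the trivial bound again suffices.

Otherwise, let $\mathcal L$ and $W$ be given by Lemma 10 at scale $\kappa$ and threshold $\theta'$. By the induction hypothesis,

$$|\mathcal L|\le\Lambda S(\theta')^\beta\le\Lambda S/\lambda.$$

Let $f=\min\{1,u/\theta'\}$. Let $X$ be the part of $\mathcal O_i(\theta)$ at a given stage, and let $m=\sum_{x\in X}n_x$. Since $\kappa_i=8H\kappa$, Lemma 10 gives, for each $x\in X$,

$$8H\kappa<(\hat P_x-P_x)V_k\le(\hat P_x-P_x)W+4H\kappa+\hat P_xf. \tag{6}$$

The triples in $X$ are unblocked, so Lemma 8(a) implies

$$\sum_{x\in X}n_x(\hat P_x-P_x)W\le\kappa m+|\mathcal L|\iota/\kappa^2.$$

For the same reason, $|X|\iota\le\kappa m$. Moreover, $P_xf\le u(x)/\theta'\le\theta/\theta'$ and $22\lambda\theta/\theta'=\kappa$. Lemma 9 therefore implies

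$$\sum_{x\in X}n_x\hat P_xf\le2\kappa m+S/\lambda.$$

Multiply (6) by $n_x$ and sum over $X$. Since $4H-3\ge1$, we obtain

$$\kappa m\le|\mathcal L|\iota/\kappa^2+S/\lambda.$$

Thus $m\le\Lambda S/\lambda$. Each $x\in X$ has $n_x>1/\theta$, so

$$|X|\le\theta m\le\Lambda S\theta^{1+\beta/(1+\beta)}=\Lambda S\theta^{\beta_i}.$$

Summing over stages completes the induction step. There are only $J$ steps, so the final factor has the required form. ∎

**Proof of Theorem 12.** Let $\Lambda_0$ be the factor in Lemma 11 for $i=0$, and set $\theta=(2\Lambda_0S)^{-1/\beta_0}$. On the events of Lemmas 6 and 9, the set $\mathcal O_0(\theta)$ is empty. On these events, every $x=(h,s,\pi_k(h,s))$ satisfies

$$Q_k(x)-R(x)-P_xV_k\le2\kappa_0+u(x)/\theta. \tag{7}$$

Indeed, the left-hand side is at most 1, which covers the case $u(x)\ge\theta$. If $u(x)<\theta$, then $x$ is unblocked and $(\hat P_x-P_x)V_k\le\kappa_0$, so (7) follows from Lemma 6.

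Write $\zeta_k$ and $u_k$ for the functions of episode $k$. They are determined by $(M,\mathcal H_k,\pi_k)$, so

$$\mathbb E\,u_k(x_{k,h})=\mathbb E\sum_{h'\ge h}\zeta_k(x_{k,h'}).$$

By Lemma 8(b), visits to blocked triples contribute at most $\Lambda SA$ to $\mathbb E\sum_{k,h}\zeta_k(x_{k,h})$. The other visits contribute at most 2 per batch. Hence $\mathbb E\sum_{k,h}u_k(x_{k,h})\le\Lambda SA$.

In each episode, (7) fails with probability at most $2/K$. By Lemma 1, the rescaled regret is therefore at most

$$2H\kappa_0K+2H+\Lambda SA/\theta\le2H\kappa_0K+\Lambda S^{1+1/\beta_0}A.$$

Multiply by $H$, and use $2H^2\kappa_0\le\epsilon$ and $1+1/\beta_0\le\varphi+\eta$. ∎
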